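\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{The Price of Uniqueness in Perron--Frobenius Equilibrium Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Perron--Frobenius theory yields deep equilibrium models that have a unique fixed point however large their weights are. We show that this guarantee has an exponential cost in expressive power. Every order-preserving equilibrium network with a unique fixed point needs $\exp(n^{1/3-o(1)})$ units to detect perfect matchings in $n\times n$ bipartite graphs, or even to beat guessing by a constant margin. The bound is unconditional, allows arbitrary nondecreasing units, and does not depend on the convergence rate. Uniqueness is the cause: without it, polynomial size suffices for every monotone function that has small Boolean circuits. We also determine exactly which constraint satisfaction problems are solved by well-posed order-preserving networks of polynomial size. The lower bound extends to subhomogeneous networks that are not order-preserving, to interval certificates for implicit networks with signed weights, and to stochastic games.
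\end{abstract}

\section{Introduction}

A Deep Equilibrium (DEQ) model \citep{bai2019} maps an input $x$ to a solution of an equation $z=F(z;x)$. Solving the equation amounts to applying one layer infinitely many times, so a small model can represent a very long computation. This is a main reason to hope that implicit models need fewer parameters than feedforward ones.

For the output to be determined by the input, the solution should be unique. One way to ensure this is to restrict the spectrum of the weights, as in monotone operator DEQs (MonDEQs) \citep{winston2020}. Another way comes from nonlinear Perron--Frobenius theory \citep{lemmens2012}. Subhomogeneous DEQs (SubDEQs) \citep{sittoni2024} and positive concave DEQs \citep{gabor2024} use layers that preserve the entrywise order or contract the Thompson metric, and they need no bound on the magnitude of the weights. The aim of this approach is to obtain uniqueness while giving up as little as possible. How much is given up?

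Lower bounds for feedforward networks do not answer this question. Unrolling a contraction with factor $\mu$ takes on the order of $1/(1-\mu)$ layers, so those bounds say nothing when $\mu$ is exponentially close to $1$. The theory allows every $\mu<1$, and this range is computationally accessible. In logarithmic coordinates the Thompson metric is the sup-norm, and the fixed point of a sup-norm contraction can be approximated with a number of evaluations polynomial in the dimension, the number of digits and $\log(1/(1-\mu))$ \citep{chen2024}. It can now also be approximated in polynomial time; see \citet{fearnley2026}.

In this work we prove lower bounds that use uniqueness directly. We show that a well-posed order-preserving network needs $\exp(n^{1/3-o(1)})$ units to decide whether a bipartite graph has a perfect matching (Theorem~\ref{thm:main}). We then treat all finite-domain constraint satisfaction problems: each one is either solved by a feedforward order-preserving network of polynomial size, or requires exponential size at infinite depth as well (Theorem~\ref{thm:csp}). Here and below, exponential means exponential in a power of the input length.

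Both bounds fail if uniqueness is dropped. The least equilibrium of a polynomial-size order-preserving network computes any monotone function that has polynomial-size Boolean circuits, and it solves every one of these constraint satisfaction problems (Theorem~\ref{thm:least}). Thus, within a single class of layers, requiring a unique fixed point raises the size from polynomial to exponential. The same gap occurs for subhomogeneous networks (Theorem~\ref{thm:subhom} and Proposition~\ref{prop:critical}). To our knowledge, these are the first superpolynomial lower bounds for equilibrium networks with general nonlinear units that are independent of the convergence rate.

\section{Related work}

Sufficient conditions for the well-posedness of DEQs have been derived from monotone operators \citep{winston2020}, from the Perron eigenvalue of the matrix of absolute weights \citep{elghaoui2021}, and from nonlinear Perron--Frobenius theory \citep{sittoni2024,gabor2024}. The functions that convergent implicit models can represent are studied by \citet{liu2025}. Our question concerns the number of units. For feedforward networks, the cost of nonnegative weights was established by \citet{mikulincer2022}, and for the convex case by \citet{hertrich2024} and \citet{hertrich2026}.

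Our proofs build on monotone circuit complexity. The approximation method is due to \citet{razborov1985}. Lower bounds for acyclic circuits with real-valued monotone gates were first proved by \citet{pudlak1997} and \citet{haken1999}, and closure under robust sunflowers comes from \citet{rossman2014}. The closest earlier result is the bound $\exp(n^{1/3-o(1)})$ of \citet{cavalar2025} for acyclic monotone circuits computing perfect matching. We use their sunflower lemma and reach the same exponent for networks with feedback. Our treatment of constraint satisfaction adapts the lifting method of \citet{garg2020}, in the sunflower form developed by \citet{lovett2022} and \citet{derezende2025}. For acyclic Boolean circuits, lower bounds and classifications of this kind appear in \citet{feder1998} and \citet{cavalar2023}.

All these arguments follow a topological order of the gates. Feedback is harmless for Boolean gates, since the least fixed point of $s$ monotone Boolean equations is reached in $s$ steps. With real states there is no such bound, and Theorem~\ref{thm:least} shows that the lower bounds become false. The new step here is to choose all the approximations at once, as a fixed point, and to compare them with the true equilibria.

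\section{Order-preserving equilibrium networks}\label{sec:op}

An \emph{equilibrium network} with inputs $x_1,\dots,x_d$, \emph{size} $s$ and \emph{fan-in} $k$ is a system of equations
\begin{equation}\label{eq:net}
z_v=F_v(z;x),\qquad v=1,\dots,s,
\end{equation}
in which each \emph{unit} $F_v$ depends on at most $k$ of the variables $z_1,\dots,z_s,x_1,\dots,x_d$. The dependency graph may have any number of cycles. One unit, denoted $o$, is the output. Inequalities between vectors are entrywise, and $\log$ is the logarithm to base $2$.

\begin{definition}[Order-preserving network]\label{def:op}
The network \eqref{eq:net} is \emph{order-preserving} if every unit is nondecreasing in all its arguments, and there is a box $\mathcal B=\prod_v[\alpha_v,\beta_v]$ such that $F(\cdot\,;x)$ maps $\mathcal B$ into itself for all $x\in\{0,1\}^d$. It is \emph{well-posed} if, for every such $x$, it has exactly one equilibrium $z^*(x)$ in $\mathcal B$. A well-posed network \emph{decides} $g:\{0,1\}^d\to\{0,1\}$ if there is a threshold $t$ such that $z^*_o(x)>t$ exactly when $g(x)=1$.
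\end{definition}

The units need not be continuous or computable, and no margin is required. By the theorem of \citet{tarski1955}, every order-preserving self-map of a complete lattice has a least and a greatest fixed point. We write $z^-(x)$ and $z^+(x)$ for those of $F(\cdot\,;x)$. The same theorem gives the comparison principle
\begin{equation}\label{eq:compare}
F(z;x)\le z\ \Longrightarrow\ z^-(x)\le z,
\qquad\qquad
z\le F(z;x)\ \Longrightarrow\ z\le z^+(x),
\end{equation}
for all $z\in\mathcal B$.

\begin{remark}\label{rem:box}
A DEQ layer that is itself a feedforward network takes the form \eqref{eq:net} once each hidden unit is given a state variable. Weighted sums, maxima, minima and $p$-norms of many variables split into units of fan-in $2$, so the size is then proportional to the number of connections. The box exists whenever the layer is order-preserving and its iteration converges to the unique fixed point from a starting point independent of $x$. Indeed, comparing iterates gives $z^*(0)\le z^*(\one)$, and the box between these two vectors is invariant.
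\end{remark}

\subsection{Main result: Uniqueness forces exponential size}

Identify a subgraph of $K_{n,n}$ with its adjacency matrix in $\{0,1\}^{n\times n}$. Let $X$ be a uniformly random perfect matching. Independently, color the $2n$ vertices with $0$ and $1$, uniformly among the colorings with an odd number of ones, and let $Y$ consist of all edges whose endpoints have the same color. Each color class has odd size, so $Y$ has no perfect matching. Complete proofs of the results below are given in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $n\ge2$ and every order-preserving network with $n^2$ inputs, size $s$ and fan-in $k$, there is a number $\theta$ such that
\[
\Prob\big[\,z_o^-(X)\le\theta\le z_o^+(Y)\,\big]\ \ge\ 1-\eta,
\qquad
\eta=\frac{C\,k^3\log^3(ns)\log^2 n}{n}.
\]
If the network is well-posed, every rule of the form ``accept when $z_o^*>t$'' has accuracy at most $(1+\eta)/2$ on the balanced mixture of $X$ and $Y$. In particular, for fixed $k$, a well-posed order-preserving network that decides the existence of a perfect matching has size
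\begin{equation}\label{eq:bound}
\exp\!\big(\Omega(n^{1/3}/\log^{2/3}n)\big).
\end{equation}
\end{theorem}

The first statement does not assume uniqueness. It says that a small order-preserving network has a wrong equilibrium on almost all inputs of one of the two classes.

The idea of the proof is as follows. In the approximation method, the function computed by each gate is rounded to a simple function, and each rounding spoils a small fraction of the inputs. Along an infinite iteration these fractions would add up without bound. We therefore do not follow the iteration. The rounding can be made order-preserving, so the rounded network has a fixed point in a lattice of simple functions. At that fixed point only $s$ roundings matter, one for each unit. Evaluated at a typical $X$ it gives a vector with $F(z;X)\le z$, and at a typical $Y$ a vector with $z\le F(z;Y)$. We then apply \eqref{eq:compare}.

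The same principle classifies a whole family of tasks. Let $\Gamma$ be a finite set of relations on a finite domain $D$. An \emph{instance} on $N$ variables is a set of constraints, each applying a relation of $\Gamma$ to a tuple of variables. We encode it with one bit for each possible constraint. The function $\mathrm{Unsat}_{\Gamma,N}$, which equals $1$ on unsatisfiable instances, is monotone.

An instance is \emph{$\ell$-consistent} if there is a nonempty family $\mathcal H$ of partial assignments such that:
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item each member assigns at most $\ell$ variables and satisfies every constraint all of whose variables it assigns;
\item $\mathcal H$ is closed under restriction;
\item each member with fewer than $\ell$ variables extends within $\mathcal H$ to any further variable.
\end{itemize}
The set $\Gamma$ has \emph{bounded width} if, for some $\ell$, all $\ell$-consistent instances are satisfiable. This property was characterized by \citet{barto2014}. It holds for 2-SAT and Horn 3-SAT. It fails for 3-coloring, and also for linear equations modulo $2$ with three variables each, which are solvable in polynomial time.

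\begin{theorem}\label{thm:csp}
Fix $\Gamma$ and a fan-in $k\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep,topsep=2pt]
\item If $\Gamma$ has bounded width, then $\mathrm{Unsat}_{\Gamma,N}$ is decided by an acyclic order-preserving network of size polynomial in $N$.
\item Otherwise, for infinitely many $N$, every well-posed order-preserving network that decides $\mathrm{Unsat}_{\Gamma,N}$ has size $\exp\big(\Omega(\sqrt{N/\log N})\big)$.
\end{enumerate}
\end{theorem}

We now remove the uniqueness requirement and select the least equilibrium.

\begin{theorem}\label{thm:least}
Let $\mathcal C$ be a Boolean circuit of size $S$ on $d+d'$ inputs, with $d'\ge0$ and with negations allowed. Suppose that $g(x)=\min_{u\in\{0,1\}^{d'}}\mathcal C(x,u)$ is monotone. Then there is an order-preserving network of fan-in $2$ and size $O(S+d+d')$ such that
\[
z^-_o(x)=g(x)\qquad\text{for all }x\in\{0,1\}^d.
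\]
Each unit is a minimum, a maximum, or an affine map with nonnegative weights. The network is a feedforward layer with one scalar feedback variable, and iterating this layer from $0$ converges to the least equilibrium.
\end{theorem}

Taking $d'=0$ gives networks of polynomial size for perfect matching. Taking $u$ to be an assignment gives networks of polynomial size for every $\mathrm{Unsat}_{\Gamma,N}$. By Theorems~\ref{thm:main} and~\ref{thm:csp}, there is no general way to remove the unwanted equilibria of an order-preserving network at subexponential cost while keeping it order-preserving.

\section{Subhomogeneous equilibrium networks}\label{sec:subhom}

Let $\delta(u,u')=\|\ln u-\ln u'\|_\infty$ be the Thompson distance between positive vectors. \citet{sittoni2024} call a positive differentiable map $F$ $\mu$-subhomogeneous if $|F'(z)z|\le\mu F(z)$, and strongly $\mu$-subhomogeneous if $|F'(z)|\,|z|\le\mu F(z)$. The strong condition bounds the absolute row sums of the Jacobian of $\ln\circ F\circ\exp$, so it makes $F$ $\mu$-Lipschitz for $\delta$. Their uniqueness theorem is stated under the weak condition, but its proof uses the strong one. The distinction matters for signed weights.

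\begin{example}
Let $F(z)=\tanh(Wz)+c\one$ with $c>1$ and
$W=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$.
Since $\cosh^2t\ge2|t|$, the map $F$ is $\frac12$-subhomogeneous when $c\ge2$. However, $(c+u,c-u)$ is a positive fixed point for each of the three solutions of $u=\tanh(2u)$.
\end{example}

For nonnegative weights and nondecreasing activations the two conditions coincide, and the uniqueness theorem holds as stated. These layers are order-preserving, so Theorem~\ref{thm:main} applies to them.

\begin{corollary}\label{cor:width}
Consider a DEQ of width $m$,
\[
z=\sigma_1\big(\sigma_2(Wz)+Ux+b\big),
\]
with output $c^\top z$, where $W,U,c\ge0$ and the activations $\sigma_1,\sigma_2$ are nondecreasing. Suppose that for each input it has a globally attracting fixed point, and that it decides the existence of a perfect matching. Then $m$ is at least \eqref{eq:bound}. In contrast, a MonDEQ of width polynomial in $n$ decides this problem.
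\end{corollary}

Subhomogeneity does not require order preservation, so one might try to escape the bound with non-monotone units. The next result rules this out.

\begin{definition}[Subhomogeneous network]
A network \eqref{eq:net} with positive states and inputs is \emph{subhomogeneous} if each unit, viewed as a map $\varphi:\R^k_{++}\to\R_{++}$ of all its arguments, satisfies $\delta(\varphi(u),\varphi(u'))\le\delta(u,u')$.
\end{definition}

This allows every strongly $\mu$-subhomogeneous unit with $\mu\le1$. Examples are nonnegative linear combinations, minima, maxima, the sigmoid, softplus and $\tanh$ activations, $1/u$, and $\sqrt{u/u'}$. It also covers a $\frac12$-subhomogeneous activation $\sigma$ followed by normalization in a $p$-norm, because $\sigma_i/\|\sigma\|_p=\sqrt{\sigma_i^2/\|\sigma\|_p^2}$. As a target we take the bottleneck assignment value
\[
\beta(x)=\max_{\pi\in S_n}\ \min_{1\le i\le n}x_{i\pi(i)},\qquad x\in\R_{++}^{n\times n}.
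\]
It is order-preserving and $1$-homogeneous, hence $1$-Lipschitz for $\delta$, and it is computable in polynomial time.

\begin{theorem}\label{thm:subhom}
Fix a fan-in $k$ and let $R>1$. Suppose that a subhomogeneous network has a unique positive equilibrium $z^*(x)$ for every $x\in[1/R,R]^{n\times n}$, and that on this cube
\[
R^{-1/2}<z_o^*(x)/\beta(x)<R^{1/2}.
\]
Then its size is at least \eqref{eq:bound}, uniformly in $R$.
\end{theorem}

For comparison, the constant output $1$ is within a factor $R$ of $\beta$.

\subsection*{The threshold $\mu=1$}

\citet{sittoni2024} obtain uniqueness from $1$-subhomogeneous activations by raising them to a power $1-\varepsilon$. However small $\varepsilon$ is, this can reduce expressive power exponentially. The following construction uses the standard device of storing each bit together with its complement.

\begin{proposition}\label{prop:critical}
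For every $R>1$ there are a feedforward layer $F(z;x)$, made of polynomially many binary minima and maxima, and a positive initial state $z^{(0)}$ with the following property. For every $x\in[1/R,R]^{n\times n}$, the iteration $z^{(j+1)}=F(z^{(j)};x)$ reaches an equilibrium whose output is exactly $\beta(x)$.
\end{proposition}

Table~\ref{tab:summary} collects these results. Its two models without uniqueness take exponentially many iterations. This is unavoidable, as one sees by applying Theorem~\ref{thm:main} to the unrolled network.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Model & Target & Unique equilibrium & Size\\
\midrule
Order-preserving, arbitrary units & matching & yes & $\ge\exp(n^{1/3-o(1)})$\\
Order-preserving, least equilibrium & matching & no & $n^{O(1)}$\\
\midrule
Subhomogeneous, arbitrary units & bottleneck value & yes & $\ge\exp(n^{1/3-o(1)})$\\
Subhomogeneous, prescribed initial state & bottleneck value & no & $n^{O(1)}$\\
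\midrule
MonDEQ & matching & yes & $n^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Size of equilibrium networks for the assignment problem on $K_{n,n}$.}
\label{tab:summary}
\end{table}

\section{Interval certificates and stochastic games}\label{sec:other}

Order-preserving equations also arise in the analysis of models with signed weights. Consider $z=\sigma(Wz+Ux+b)$ with output $c^\top z+c_0$. Assume that $\sigma$ is nondecreasing and $1$-Lipschitz, and that $|W|$ has spectral radius less than $1$ \citep{elghaoui2021}. Write $W=W_+-W_-$ for the decomposition into positive and negative parts, and similarly for $U$ and $c$. Interval bound propagation \citep{wei2022,jafarpour2022} solves
\begin{equation}\label{eq:ibp}
\begin{aligned}
l&=\sigma(W_+l-W_-u+U_+p-U_-q+b),\\
u&=\sigma(W_+u-W_-l+U_+q-U_-p+b),
\end{aligned}
\end{equation}
and encloses the outputs over the input box $[p,q]$ between $c_+^\top l-c_-^\top u+c_0$ and $c_+^\top u-c_-^\top l+c_0$. The box is \emph{certified} if both numbers have the sign of its label.

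\begin{corollary}\label{cor:ibp}
Give the points $X+\frac12\one$ a positive label and the points $Y-\frac12\one$ a negative label, with equal class probabilities. If a network as above has width $\exp(o(n^{1/3}/\log^{2/3}n))$, then its certified accuracy on sup-norm balls of radius $\frac12$ is at most $\frac12+o(1)$.
\end{corollary}

The task itself is easy and robust. Keeping the entries larger than $\frac12$ and testing for a perfect matching gives the correct label under every perturbation of sup-norm less than $1$.

A second source of order-preserving equations is dynamic programming. In a turn-based stochastic game, each vertex of a finite directed graph belongs to a maximizer, to a minimizer or to chance, and each edge carries a reward.

\begin{corollary}\label{cor:games}
Consider a turn-based stochastic game with fixed graph and transition probabilities, in which each reward is a nondecreasing function of one entry of $x\in\{0,1\}^{n\times n}$. Use the mean payoff, or the discounted payoff with any discount factor. If the value at some vertex exceeds a fixed threshold exactly when $x$ has a perfect matching, then the number of edges of the game is at least \eqref{eq:bound}.
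\end{corollary}

The linear program that maximizes $\sum_{ij}P_{ij}$ over doubly substochastic matrices $P\le x$ decides the same problem with $O(n^2)$ constraints. Thus, when the data must enter monotonically, linear programs can be exponentially more succinct than turn-based stochastic games.

\section{Conclusions}

For order-preserving and subhomogeneous networks, uniqueness of the equilibrium can cost an exponential factor in size. No choice of activation, contraction factor or solver avoids this cost, and for constraint satisfaction we have determined exactly when it is incurred.

The bounds of Sections~\ref{sec:op} and~\ref{sec:subhom} require the structural assumption along the whole path from input to output. They therefore describe what the implicit block can compute from its injected features, and they do not limit an unconstrained encoder or decoder attached to it. Some such restriction is necessary: with the encoder $x\mapsto(x,\one-x)$, acyclic order-preserving networks simulate all Boolean circuits. The optimal exponents remain open. It is also open whether uniqueness has a similar price on cones that are not lattices, such as the positive semidefinite cone, where Tarski's theorem does not apply.

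\begin{thebibliography}{99}
\small

\bibitem[Alweiss et~al.(2021)]{alweiss2021}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3), 2021.

\bibitem[Atserias and Ochremiak(2019)]{atserias2019}
A.~Atserias and J.~Ochremiak. Proof complexity meets algebra. \emph{ACM Transactions on Computational Logic}, 20(1), 2019.

\bibitem[Bai et~al.(2019)]{bai2019}
S.~Bai, J.~Z. Kolter, and V.~Koltun. Deep equilibrium models. In \emph{NeurIPS}, 2019.

\bibitem[Barto and Kozik(2014)]{barto2014}
L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{Journal of the ACM}, 61(1), 2014.

\bibitem[Bell(2023)]{bell2023}
T.~Bell. The Park--Pham theorem with optimal convergence rate. \emph{Electronic Journal of Combinatorics}, 30(2), 2023.

\bibitem[Berkowitz(1982)]{berkowitz1982}
S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

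\bibitem[Cavalar et~al.(2025)]{cavalar2025}
B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

\bibitem[Cavalar and Oliveira(2023)]{cavalar2023}
B.~Cavalar and I.~Oliveira. Constant-depth circuits vs.\ monotone circuits. In \emph{CCC}, 2023.

\bibitem[Chen et~al.(2024)]{chen2024}
X.~Chen, Y.~Li, and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC}, 2024.

\bibitem[de~Rezende and Vinyals(2025)]{derezende2025}
S.~de~Rezende and M.~Vinyals. Lifting with colourful sunflowers. In \emph{CCC}, 2025.

\bibitem[El~Ghaoui et~al.(2021)]{elghaoui2021}
L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Tsai. Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science}, 3(3), 2021.

\bibitem[Fearnley(2026)]{fearnley2026}
J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

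\bibitem[Feder and Vardi(1998)]{feder1998}
T.~Feder and M.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM Journal on Computing}, 28(1), 1998.

\bibitem[Gabor et~al.(2024)]{gabor2024}
M.~Gabor, T.~Piotrowski, and R.~L.~G. Cavalcante. Positive concave deep equilibrium models. In \emph{ICML}, 2024.

\bibitem[Garg et~al.(2020)]{garg2020}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing}, 16, 2020.

\bibitem[Haken and Cook(1999)]{haken1999}
A.~Haken and S.~A. Cook. An exponential lower bound for the size of monotone real circuits. \emph{Journal of Computer and System Sciences}, 58(2), 1999.

\bibitem[Hertrich and Loho(2024)]{hertrich2024}
C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

\bibitem[Hertrich and Stargalla(2026)]{hertrich2026}
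C.~Hertrich and M.~Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

\bibitem[Ikenmeyer et~al.(2019)]{ikenmeyer2019}
C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov, and K.~Sreenivasaiah. On the complexity of hazard-free circuits. \emph{Journal of the ACM}, 66(4), 2019.

\bibitem[Jafarpour et~al.(2022)]{jafarpour2022}
S.~Jafarpour, M.~Abate, A.~Davydov, F.~Bullo, and S.~Coogan. Robustness certificates for implicit neural networks: A mixed monotone contractive approach. In \emph{L4DC}, 2022.

\bibitem[Lemmens and Nussbaum(2012)]{lemmens2012}
B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem[Liggett and Lippman(1969)]{liggett1969}
T.~M. Liggett and S.~A. Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Review}, 11(4), 1969.

\bibitem[Liu et~al.(2025)]{liu2025}
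J.~Liu, L.~Ding, S.~Osher, and W.~Yin. Expressive power of implicit models: Rich equilibria and test-time scaling. arXiv:2510.03638, 2025.

\bibitem[Lovett et~al.(2022)]{lovett2022}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang. Lifting with sunflowers. In \emph{ITCS}, 2022.

\bibitem[McDiarmid(1980)]{mcdiarmid1980}
C.~McDiarmid. Clutter percolation and random graphs. \emph{Mathematical Programming Study}, 13, 1980.

\bibitem[Mikulincer and Reichman(2022)]{mikulincer2022}
D.~Mikulincer and D.~Reichman. Size and depth of monotone neural networks: Interpolation and approximation. In \emph{NeurIPS}, 2022.

\bibitem[Pudl\'ak(1997)]{pudlak1997}
P.~Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{Journal of Symbolic Logic}, 62(3), 1997.

\bibitem[Rao(2020)]{rao2020}
A.~Rao. Coding for sunflowers. \emph{Discrete Analysis}, 2020:2, 2020.

\bibitem[Razborov(1985)]{razborov1985}
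A.~A. Razborov. Lower bounds on monotone complexity of the logical permanent. \emph{Matematicheskie Zametki}, 37(6), 1985.

\bibitem[Rossman(2014)]{rossman2014}
B.~Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM Journal on Computing}, 43(1), 2014.

\bibitem[Shapley(1953)]{shapley1953}
L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10), 1953.

\bibitem[Sittoni and Tudisco(2024)]{sittoni2024}
P.~Sittoni and F.~Tudisco. Subhomogeneous deep equilibrium models. In \emph{ICML}, 2024. arXiv:2403.00720.

\bibitem[Tarski(1955)]{tarski1955}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2), 1955.

\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem[Thapper and \v{Z}ivn\'y(2018)]{thapper2018}
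J.~Thapper and S.~\v{Z}ivn\'y. The limits of SDP relaxations for general-valued CSPs. \emph{ACM Transactions on Computation Theory}, 10(3), 2018.

\bibitem[Wei and Kolter(2022)]{wei2022}
C.~Wei and J.~Z. Kolter. Certified robustness for deep equilibrium models via interval bound propagation. In \emph{ICLR}, 2022.

\bibitem[Winston and Kolter(2020)]{winston2020}
E.~Winston and J.~Z. Kolter. Monotone operator equilibrium networks. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Perfect matching}

An $\ell$-matching is a set of $\ell$ disjoint edges of $K_{n,n}$. A family $\mathcal S$ of at least two $\ell$-matchings is an \emph{$\varepsilon$-sunflower}, with \emph{core} $K=\bigcap_{T\in\mathcal S}T$, if
\[
\Prob[\,T\setminus K\subseteq Y\text{ for some }T\in\mathcal S\,]\ge1-\varepsilon .
\]

\begin{lemma}[{\citealp[Lemma 2]{cavalar2025}}]\label{lem:sunflower}
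There is an absolute constant $c_0$ such that, for $\ell\ge1$ and $0<\varepsilon\le1/2$, every family of at least $(c_0\ell\log^2(\ell/\varepsilon))^\ell$ distinct $\ell$-matchings contains an $\varepsilon$-sunflower.
\end{lemma}

Fix a network as in Theorem~\ref{thm:main}. Let $\mathcal P_j$ be the set of matchings with at most $j$ edges, including the empty one, ordered by inclusion. Put
\[
w=\lceil\log(ns)\rceil,\qquad L=kw,\qquad \varepsilon=\frac{2^{-w}}{|\mathcal P_L|},\qquad r=c_0L\log^2(L/\varepsilon),\qquad \rho=\frac{er}{n}.
\]
Since $|\mathcal P_L|\le(n^2+1)^L$, we have $r=O(L^3\log^2n)$. Hence $2/n+2\rho\le\eta$ for a suitable absolute constant $C$. The probability bound in the theorem is trivial if $\rho>1/2$, so we assume $\rho\le1/2$.

For a nondecreasing function $Q:\mathcal P_j\to\R$ and any graph $G\subseteq K_{n,n}$, write
\[
Q[G]=\max\{Q(T):T\in\mathcal P_j,\ T\subseteq G\}.
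\]
Call $Q:\mathcal P_L\to\R$ \emph{closed} if it is nondecreasing and $Q(K)\ge\min_{T\in\mathcal S}Q(T)$ for every $\varepsilon$-sunflower $\mathcal S\subseteq\mathcal P_L$ with core $K$. Constants are closed, and so is the pointwise infimum of a family of closed functions that is bounded below. Thus every nondecreasing $B:\mathcal P_L\to[\alpha,\beta]$ has a least closed majorant $\overline B$. It takes values in $[\alpha,\beta]$, and the map $B\mapsto\overline B$ preserves order.

\begin{lemma}\label{lem:round}
Let $B:\mathcal P_L\to\R$ be nondecreasing. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep,topsep=2pt]
\item $\Prob\big[\overline B[Y]\ne B[Y]\big]\le2^{-w}$;
\item for $0\le j\le L$, with probability at least $1-2\rho^{j+1}$ the maximum defining $\overline B[X]$ is attained in $\mathcal P_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start with $Q=B$. While $Q$ is not closed, choose a sunflower $\mathcal S$ that violates the condition and for which $t=\min_{\mathcal S}Q$ is as large as possible. Let $K$ be its core, and replace $Q(T)$ by $\max\{Q(T),t\}$ for all $T\supseteq K$. The new function is nondecreasing. It remains below $\overline B$, because $\overline B(K)\ge\min_{\mathcal S}\overline B\ge t$.

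This step raises no value above $t$. A sunflower that violates the condition afterwards, with minimum larger than $t$, would therefore have violated it before with the same minimum. So the successive values of $t$ are nonincreasing, and no core is chosen twice. The process stops after at most $|\mathcal P_L|$ steps, necessarily at $\overline B$.

A step changes $Q[Y]$ only if $K\subseteq Y$ and $Q[Y]<t$. In that case $Y$ contains $K$ but no member of $\mathcal S$, which has probability at most $\varepsilon$. The process does not depend on $Y$, so the union bound gives (i).

(ii) Call $T\in\mathcal P_L$ \emph{critical} if $\overline B(T)>\overline B(T')$ for all $T'\subsetneq T$. The core of a sunflower is a proper subset of each member. Since $\overline B$ is closed, no $\varepsilon$-sunflower consists of critical matchings. By Lemma~\ref{lem:sunflower}, there are at most $r^\ell$ critical $\ell$-matchings for $1\le\ell\le L$. Each lies in $X$ with probability
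\[
\frac{(n-\ell)!}{n!}\le(n!)^{-\ell/n}\le(e/n)^\ell .
\]
An inclusion-minimal maximizer in the definition of $\overline B[X]$ is critical. The failure probability is thus at most $\sum_{\ell>j}\rho^\ell\le2\rho^{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal L$ be the set of tuples $A=(A_1,\dots,A_s)$ of nondecreasing functions $A_v:\mathcal P_w\to[\alpha_v,\beta_v]$. It is a complete lattice under the pointwise order. For a graph $G$, put $A[G]=(A_1[G],\dots,A_s[G])\in\mathcal B$. Given $A\in\mathcal L$, define the nondecreasing functions
\[
B_v(T)=F_v(A[T];T),\qquad T\in\mathcal P_L .
\]
We claim that
\begin{equation}\label{eq:onestep}
B_v[G]\le F_v(A[G];G)\quad\text{for every graph $G$, with equality if $G$ is a matching.}
\end{equation}
The inequality follows from monotonicity. Now let $G$ be a matching. For each state $z_u$ read by $F_v$, take a member of $\mathcal P_w$ that is contained in $G$ and attains $A_u[G]$. For each input read by $F_v$, take the corresponding edge if it lies in $G$. The union $T$ of these sets lies in $G$ and has at most $kw$ edges, so $T\in\mathcal P_L$. All arguments of $F_v$ have the same values at $(A[T];T)$ as at $(A[G];G)$. This proves \eqref{eq:onestep}.

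Let $\Phi(A)_v$ be the restriction of $\overline{B_v}$ to $\mathcal P_w$. The map $\Phi:\mathcal L\to\mathcal L$ preserves order, so by Tarski's theorem it has a fixed point. From now on $A$ is this fixed point and $B_1,\dots,B_s$ are the associated functions. They do not depend on $X$ or $Y$. Set $\theta=A_o(\emptyset)$.

By Lemma~\ref{lem:round}(i), with probability at least $1-s2^{-w}\ge1-1/n$ we have, for all $v$,
\[
A_v[Y]\le\overline{B_v}[Y]=B_v[Y]\le F_v(A[Y];Y).
\]
In this case \eqref{eq:compare} gives $z^+_o(Y)\ge A_o[Y]\ge\theta$.

By Lemma~\ref{lem:round}(ii) with $j=w$, with probability at least $1-2s\rho^{w+1}\ge1-1/n$ we have, for all $v$,
\[
A_v[X]=\overline{B_v}[X]\ge B_v[X]=F_v(A[X];X).
\]
In this case \eqref{eq:compare} gives $z_o^-(X)\le A_o[X]$. By the same lemma with $j=0$, we have $A_o[X]=\theta$ with probability at least $1-2\rho$. The total failure probability is at most $2/n+2\rho\le\eta$, which proves the first statement.

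Suppose now that $z^-=z^+=z^*$. If $t\ge\theta$, the rule accepts $X$ with probability at most $\eta$. If $t<\theta$, it rejects $Y$ with probability at most $\eta$. In both cases its accuracy is at most $(1+\eta)/2$. A network that decides perfect matching has accuracy $1$, so $\eta\ge1$. Solving for $s$ gives \eqref{eq:bound}.
\end{proof}

\subsection{Constraint satisfaction}

We use two known results. The first is the spread lemma of \citet{alweiss2021} and \citet{rao2020}. The form below, for an arbitrary spread distribution, follows from \citet{bell2023}.

\begin{lemma}\label{lem:spread}
There is an absolute constant $c_1$ with the following property. Let $\mathbf S$ be a random subset of a finite set $V$, with $|\mathbf S|\le n$ and $\Prob[S\subseteq\mathbf S]\le\kappa^{-|S|}$ for all $S\subseteq V$. Let $0<\varepsilon\le1/2$, and let $\mathbf W$ contain each element of $V$ independently with probability $p\ge c_1\log(n/\varepsilon)/\kappa$. Then, with probability at least $1-\varepsilon$, the set $\mathbf W$ contains a member of the support of $\mathbf S$.
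\end{lemma}

The second is the gap between constant and linear consistency level. It rests on \citet{barto2014}. It is proved, for relaxations stronger than local consistency, by \citet{thapper2018} and \citet{atserias2019}.

\begin{lemma}\label{lem:gap}
If $\Gamma$ does not have bounded width, there is $c>0$ such that, for infinitely many $n$, some unsatisfiable instance on $n$ variables is $\lfloor cn\rfloor$-consistent.
\end{lemma}

The next lemma turns a consistent but unsatisfiable instance into a size lower bound.

\begin{lemma}\label{lem:lift}
Let $I$ be an unsatisfiable $\ell$-consistent instance on $n\ge2$ variables. Suppose that $w=\lfloor\ell/(k+1)\rfloor$ is at least the largest arity in $\Gamma$. Let $m=\lceil C_1w\log n\rceil$, where $C_1$ is a sufficiently large constant depending only on $q=|D|$. Then every well-posed order-preserving network of fan-in $k$ that decides $\mathrm{Unsat}_{\Gamma,nm}$ has size $s>2^{w-1}$.
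\end{lemma}

\begin{proof}
Suppose that $s\le2^{w-1}$, and let $t$ be the decision threshold. Let $\mathcal H$ witness the consistency of $I$. Note that $\ell<n$, since $I$ is unsatisfiable.

Index the $nm$ variables by $[n]\times[m]$. A \emph{placement} is the graph $\pi\subseteq[n]\times[m]$ of a function $[n]\to[m]$, and a \emph{partial placement} is a subset of a placement. Let $\Omega$ be the set of placements. For $\pi\in\Omega$, let $X_\pi$ be the copy of $I$ on the variables in $\pi$. It is unsatisfiable. For $y:[n]\times[m]\to D$, let $Y_y$ consist of all constraints that $y$ satisfies. It is satisfiable. For a partial placement $T$, let $y|_T$ be the partial assignment of $I$ that gives $i$ the value $y(i,j)$ whenever $(i,j)\in T$.

\emph{Step 1: blocks.}
Put $\kappa=m/2$. Let $T$ be a partial placement with $|T|\le w$. A \emph{block with core $T$} is a nonempty set $\mathcal G$ of placements containing $T$ such that, for each set $S$ disjoint from $T$, at most $\kappa^{-|S|}|\mathcal G|$ members of $\mathcal G$ contain $S$. We need three facts.
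\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep,topsep=2pt]
\item The set of all placements containing $T$ is a block with core $T$.
\item Every subset of $\Omega$ of density at least $1/2$ is a block with empty core.
\item Every $\mathcal U\subseteq\Omega$ of density at least $2^{-w}$ contains a block.
\end{enumerate}
Fact (a) is clear, and (b) holds because $2m^{-|S|}\le\kappa^{-|S|}$ for nonempty $S$. For (c), write $\mathcal U_T=\{\pi\in\mathcal U:\pi\supseteq T\}$ and choose $T$ maximal subject to $|\mathcal U_T|\ge\kappa^{-|T|}|\mathcal U|$. Comparing densities gives $m^{-|T|}\ge\kappa^{-|T|}2^{-w}$, so $|T|\le w$. By maximality, $\mathcal U_T$ is a block with core $T$.

\emph{Step 2: rounding.}
Call $f:\Omega\to[\alpha,\beta]$ \emph{regular} if every $\pi$ lies in a block on which $f\ge f(\pi)$. Constants are regular. Since there are finitely many blocks, a pointwise supremum of regular functions is regular. Hence each $b:\Omega\to[\alpha,\beta]$ has a greatest regular minorant $b^\circ$, and $b\mapsto b^\circ$ preserves order.

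The set $\{b^\circ<b\}$ has density less than $2^{-w}$. Otherwise, by (c), it contains a block $\mathcal G$. The function equal to $\min_{\mathcal G}b$ on $\mathcal G$ and to $\alpha$ elsewhere is a regular minorant of $b$. So $b^\circ=b$ at a minimizer of $b$ on $\mathcal G$, a contradiction.

\emph{Step 3: a fixed point of the rounded network.}
By Tarski's theorem, applied to the lattice of all maps $\Omega\to\mathcal B$, there is $f=(f_1,\dots,f_s)$ such that each $f_v$ is the greatest regular minorant of $\pi\mapsto F_v(f(\pi);X_\pi)$. Thus every $f_v$ is regular, and
\begin{equation}\label{eq:sub}
f(\pi)\le F(f(\pi);X_\pi)\qquad\text{for all }\pi\in\Omega .
\end{equation}
By Step 2, equality holds on a set of density at least $1-s2^{-w}\ge1/2$. On this set uniqueness gives $f(\pi)=z^*(X_\pi)$, and hence $f_o(\pi)>t$. By (b), this set is a block with empty core.

For $y:[n]\times[m]\to D$, define $g(y)\in\mathcal B$ by
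\[
g_v(y)=\max\big\{\textstyle\min_{\mathcal G}f_v\ :\ \mathcal G\text{ is a block with core $T$, and }y|_T\in\mathcal H\big\}.
\]
The empty assignment belongs to $\mathcal H$, so $g_o(y)>t$ for every $y$. It remains to find $y$ such that
\begin{equation}\label{eq:goal}
g(y)\le F(g(y);Y_y).
\end{equation}
Indeed, \eqref{eq:compare} then gives $z^*_o(Y_y)>t$, although $Y_y$ is satisfiable.

\emph{Step 4: events that imply \eqref{eq:goal}.}
For each unit $v$ and each partial placement $T$ with $|T|\le w$, fix a block $\mathcal G_{v,T}$ with core $T$ on which the minimum of $f_v$ is as large as possible. For $\pi\in\mathcal G_{v,T}$, let $U_\pi\subseteq\pi$ be the union of $T$ and the following sets:
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item for each state $z_u$ read by $F_v$, the core of a block that contains $\pi$ and on which $f_u\ge f_u(\pi)$;
\item for each input read by $F_v$ that equals $1$ in $X_\pi$, the variables of the corresponding constraint.
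\end{itemize}
Then $|U_\pi|\le(k+1)w\le\ell$. For each $h\in\mathcal H$ whose domain is the projection of $T$ to $[n]$, choose an extension $h_\pi\in\mathcal H$ whose domain is the projection of $U_\pi$. Let $E(v,T,h)$ be the event that, for some $\pi\in\mathcal G_{v,T}$, we have $y(i,j)=h_\pi(i)$ for all $(i,j)\in U_\pi\setminus T$.

Suppose that all these events hold, and fix $v$. Choose $T$ with $h=y|_T\in\mathcal H$ and $g_v(y)=\min_{\mathcal G_{v,T}}f_v$. Let $\pi$ be given by $E(v,T,h)$. Then $y|_{U_\pi}=h_\pi\in\mathcal H$. Since $\mathcal H$ is closed under restriction, $g_u(y)\ge f_u(\pi)$ for every state $z_u$ read by $F_v$. Since $h_\pi$ satisfies the constraints of $I$ within its domain, every input read by $F_v$ that equals $1$ in $X_\pi$ also equals $1$ in $Y_y$. Using \eqref{eq:sub}, we obtain
\[
g_v(y)\le f_v(\pi)\le F_v(f(\pi);X_\pi)\le F_v(g(y);Y_y),
\]
which is \eqref{eq:goal}.

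\emph{Step 5: the events hold simultaneously.}
Choose $y$ uniformly at random. There are at most $2^w(nmq+1)^w$ triples $(v,T,h)$, so it suffices to show that each event fails with probability at most $\varepsilon=2^{-w-1}(nmq+1)^{-w}$.

Fix a triple and put $S_\pi=\{(i,j,h_\pi(i)):(i,j)\in U_\pi\setminus T\}$. For $\pi$ uniform in the block $\mathcal G_{v,T}$, we have $\Prob[S\subseteq S_\pi]\le\kappa^{-|S|}$ for every $S\subseteq[n]\times[m]\times D$. Moreover, $\log(n/\varepsilon)=O(w\log(nmq))$ and $w<n$, so $\kappa\ge c_1q\log(n/\varepsilon)$ when $C_1$ is large enough. By Lemma~\ref{lem:spread}, a set $\mathbf W$ that contains each triple independently with probability $1/q$ contains some $S_\pi$ with probability at least $1-\varepsilon$.

We pass from $\mathbf W$ to the graph of $y$ by a replacement argument in the style of \citet{mcdiarmid1980}. For one pair $(i,j)$ at a time, replace the $q$ independent choices in $\{(i,j)\}\times D$ by one uniformly chosen element. Condition on the choices for all other pairs. Each $S_\pi$ has at most one element in $\{(i,j)\}\times D$. Hence the event that some $S_\pi$ is contained is either certain, or is the event of choosing at least one of $a$ specified elements, for some $a\ge0$. The latter has probability at most $a/q$ before the replacement and exactly $a/q$ after it. The probability therefore never decreases, and $\Prob[E(v,T,h)]\ge1-\varepsilon$.
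\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
(i) Choose $\ell$ such that $\ell$-consistency implies satisfiability. The converse implication always holds, by taking the restrictions of a solution. Consider all partial assignments of at most $\ell$ variables. First delete those that violate a constraint of the instance. Then, in rounds, delete $h$ if one of its restrictions has been deleted, or if it has fewer than $\ell$ variables and all its extensions to some further variable have been deleted. The process stabilizes after $N^{O(\ell)}$ rounds. The instance is $\ell$-consistent exactly when the empty assignment survives. The indicator that $h$ has been deleted by a given round is obtained by minima and maxima from the input bits and the indicators of the preceding round. This gives the required acyclic network.

(ii) Apply Lemma~\ref{lem:lift} to the instances of Lemma~\ref{lem:gap}. Here $w=\Theta(n)$ and $N=nm=\Theta(n^2\log n)$, so $w=\Omega(\sqrt{N/\log N})$.
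\end{proof}

\subsection{Networks without uniqueness}

The next construction combines the folding maps familiar from depth separation \citep{telgarsky2016} with an idea related to the pseudo-complements of \citet{berkowitz1982}: a quantity and its negative can both be represented monotonically, relative to a common reference.

\begin{proof}[Proof of Theorem~\ref{thm:least}]
Let $M=d+d'$. For $t\in[0,2^M]$, put
\[
\tau_1=t-2^{M-1},\qquad \tau_{j+1}=|\tau_j|-2^{M-1-j}\quad(1\le j<M).
\]
Each $\tau_j$ is congruent to $\pm t$ modulo $1$. For non-integer $t$, define $a(t)\in\{0,1\}^M$ by setting $a_j(t)=1$ exactly when $\tau_j>0$. Every string occurs as $a(t)$ for some $t\in(\mathbb Z+\frac12)\cap[0,2^M]$. To see this, choose $\tau_M=\pm\frac12$ and solve $\tau_j=\pm(\tau_{j+1}+2^{M-1-j})$ backwards with the desired signs. By induction, $0<|\tau_j|<2^{M-j}$ for all $j$.

The quantities $p_j=t+\tau_j$ and $q_j=t-\tau_j$ are computed from $t$ by nondecreasing units:
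\[
\begin{aligned}
p_1&=2t-2^{M-1}, &\qquad p_{j+1}&=\max\{p_j,q_j\}-2^{M-1-j},\\
q_1&=2^{M-1}, & q_{j+1}&=\min\{p_j,q_j\}+2^{M-1-j}.
\end{aligned}
\]
By De Morgan's laws, rewrite $\mathcal C$ as a circuit of size $O(S)$ with binary AND and OR gates on the literals. Replace the $j$th variable by $p_j$, its negation by $q_j$, AND by $\min$ and OR by $\max$. The result has the form $t+\gamma(t)$, where $\gamma(t)$ is one of the numbers $\pm\tau_j$. For non-integer $t$, we have $\gamma(t)>0$ exactly when $\mathcal C(a(t))=1$. Define
\[
H(t;x)=\tfrac14+\max\Big\{\,t+\gamma(t),\ \max_{1\le j\le d}\min\{q_j,\ t+2x_j-1\}\Big\},
\]
and let the layer be $H$ clipped to $[0,2^M]$. It is continuous and consists of $O(S+M)$ units of the stated kinds. Its iterates from $0$ therefore increase to its least fixed point $t^-(x)$. All other units are nondecreasing functions of $(t,x)$. Their ranges give the box of Definition~\ref{def:op}, and $t^-(x)$ corresponds to the least equilibrium.

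Let $g(x)=1$ and let $t$ be a non-integer. If $\mathcal C(a(t))=1$, then $\gamma(t)>0$. Otherwise the first $d$ bits $a'$ of $a(t)$ satisfy $g(a')=0$. Since $g$ is monotone, some $j\le d$ has $x_j=1$ and $a'_j=0$, and then $\min\{q_j,t+2x_j-1\}>t$. In both cases $H(t;x)\ge t+\frac14$. By continuity this holds for all $t$, so $t^-(x)=2^M$.

Let $g(x)=0$. Choose $u$ with $\mathcal C(x,u)=0$, and choose $t_0\in\mathbb Z+\frac12$ with $a(t_0)=(x,u)$. At $t_0$ we have $\gamma\le-\frac12$. If $x_j=1$ then $q_j\le t_0-\frac12$, and if $x_j=0$ then $t_0+2x_j-1=t_0-1$. Hence $H(t_0;x)<t_0$, and $t^-(x)\le t_0\le2^M-\frac12$.

The output unit $\max\{0,\,2(t-2^M)+1\}$ thus equals $g(x)$ at the least equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Let $d=n^2$, and encode false and true by $1/R$ and $R$. The state consists of a $d$-bit counter $a$, its bitwise complement $\bar a$, and an output $u$. By De Morgan's laws, any Boolean circuit in $a$, and also its negation, can be evaluated from $(a,\bar a)$ by minima and maxima at a constant factor in size. In this way the layer increments the counter, stopping at the all-true string. It also computes the truth value $g(a)$ of the statement that the graph $a$ has a perfect matching. Both circuits have polynomial size. The output is updated by
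\[
u\ \leftarrow\ \max\Big\{u,\ \min\big\{g(a),\ \min_{e}\max\{\bar a_e,x_e\}\big\}\Big\}.
\]
The second argument of the outer maximum is $\min_{e\in a}x_e$ if $a$ has a perfect matching, and is $1/R$ otherwise. Start from the empty graph and $u=1/R$. After $2^d$ steps the state is stationary and $u=\beta(x)$.
\end{proof}

\subsection{Subhomogeneous networks, certificates and games}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
By Remark~\ref{rem:box}, the model is a well-posed order-preserving network of fan-in $2$ and size $O(m^2+mn^2)$. Theorem~\ref{thm:main} gives the bound on $m$.

For the second statement, take a polynomial-size circuit of NOR gates for perfect matching, and replace each gate by $\ReLU(1-u-u')$. This gives $z=\ReLU(Wz+Ux+b)$ with $W$ strictly lower triangular. Multiplying the $i$th neuron by $\epsilon^i$ replaces $W_{ij}$ by $\epsilon^{i-j}W_{ij}$. For small $\epsilon>0$ we get $\|W\|_2\le\frac12$. Then $I-\frac12(W+W^\top)\succeq\frac12I$, which is the condition of \citet{winston2020}.
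\end{proof}

The reduction in the next proof is a real-valued analogue of the relation between hazard-free and monotone circuits \citep{ikenmeyer2019}.

\begin{proof}[Proof of Theorem~\ref{thm:subhom}]
Take logarithms to base $R$ of all states and inputs. The network becomes $\zeta=\Psi(\zeta;\xi)$, and each unit $\psi_v:\R^k\to\R$ is $1$-Lipschitz in the sup-norm. The target equals $1$ at $\xi=X$ and $-1$ at $\xi=Y-\one$. So, for all possible values of $X$ and $Y$, the equilibrium satisfies
\begin{equation}\label{eq:sep}
\zeta_o(X)>\tfrac12,\qquad \zeta_o(Y-\one)<-\tfrac12 .
\end{equation}
For $0<\lambda<1$, the contraction $\lambda\Psi(\cdot\,;\xi)$ has a unique fixed point $\zeta^\lambda(\xi)$. From
\[
\|\zeta^\lambda-\zeta\|_\infty\le\lambda\|\zeta^\lambda-\zeta\|_\infty+(1-\lambda)\|\zeta\|_\infty
\]
we see that $\zeta^\lambda$ stays bounded as $\lambda\to1$. Each accumulation point is a fixed point of $\Psi(\cdot\,;\xi)$, so $\zeta^\lambda\to\zeta$ by uniqueness. Fix $\lambda$ such that the finitely many inequalities \eqref{eq:sep} hold for $\zeta^\lambda$.

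For a $1$-Lipschitz function $\psi:\R^k\to\R$ and $p,q\in\R^k$, define
\[
\psi^\sharp(p,q)=\sup_{c\in\R^k}\Big(\psi(c)+\min_{1\le j\le k}\min\{p_j-c_j,\ q_j+c_j\}\Big).
\]
The minimum is at most $\|(p,q)\|_\infty-\|c\|_\infty$, so the supremum is finite. The function $\psi^\sharp$ is nondecreasing and $1$-Lipschitz. Moreover,
\[
\psi^\sharp(p,-p)=\sup_c\big(\psi(c)-\|p-c\|_\infty\big)=\psi(p).
\]
Now double every state and every input. Consider the system
\[
p_v=\lambda\,\psi_v^\sharp(p,q),\qquad q_v=\lambda\,(-\psi_v)^\sharp(p,q),\qquad v=1,\dots,s,
\]
where each unit reads both copies of the arguments of $\psi_v$, and the two copies of the input have values $\xi$ and $\xi'$. This system is an order-preserving $\lambda$-contraction. Let $P(\xi,\xi')$ be the coordinate $p_o$ of its fixed point. By induction along the iteration from $0$, the function $P$ is nondecreasing and $1$-Lipschitz. When $\xi'=-\xi$, the pair $(\zeta^\lambda,-\zeta^\lambda)$ solves the system, so $P(\xi,-\xi)=\zeta^\lambda_o(\xi)$. Therefore
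\[
P(X,0)\ge P(X,-X)>\tfrac12,\qquad P(Y,0)\le1+P(Y-\one,\one-Y)<\tfrac12 .
\]
By Remark~\ref{rem:box}, $x\mapsto P(x,0)$ is computed by a well-posed order-preserving network of size $2s$ and fan-in $2k$. It distinguishes $X$ from $Y$ with accuracy $1$, and Theorem~\ref{thm:main} gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ibp}]
There is a positive vector $\omega$ with $|W|\omega<\omega$. Hence \eqref{eq:ibp} is a contraction in a weighted sup-norm for all $p$ and $q$, whether or not $p\le q$. In the variables $(l,-u)$ it is order-preserving, and it is nondecreasing in $p$ and $-q$. Let $\Lambda(p,q)=c_+^\top l-c_-^\top u+c_0$ at its fixed point. By symmetry and uniqueness, the upper bound for the box $[p,q]$ is $\Lambda(q,p)$.

If the box $[X,X+\one]$ is certified, then $\Lambda(X,0)\ge\Lambda(X,X+\one)>0$. If the box $[Y-\one,Y]$ is certified, then $\Lambda(Y,0)\le\Lambda(Y,Y-\one)<0$. So the certified accuracy is at most the accuracy of the rule $\Lambda(x,0)>0$ on the mixture of $X$ and $Y$. For width $m$, the function $\Lambda(\cdot,0)$ is computed by a well-posed order-preserving network of fan-in $2$ and size $O(m^2+mn^2)$. Theorem~\ref{thm:main} applies with $\eta=o(1)$.
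\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
For a discount factor $\lambda<1$, the normalized values are the unique solution of
\[
z_v=\operatorname*{opt}_{v\to u}\big((1-\lambda)r_{vu}(x)+\lambda z_u\big),
\]
where $r_{vu}$ is the reward and $\operatorname{opt}$ is a maximum, a minimum or an average, according to the owner of $v$ \citep{shapley1953}. This is an order-preserving contraction. By Remark~\ref{rem:box}, it is a well-posed network of fan-in $2$ whose size is linear in the number of edges, so Theorem~\ref{thm:main} applies. The mean-payoff value is the limit of these values as $\lambda\to1$ \citep{liggett1969}. There are finitely many inputs, so a strict separation in the limit already holds for some $\lambda<1$.
\end{proof}

\end{document}
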